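# The Exact Power of Demand Queries in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A demand oracle receives a price for every item and returns a set maximizing value minus price. Badanidiyuru, Dobzinski and Oren showed that such an oracle raises the approximation ratio for monotone submodular maximization under a cardinality constraint from $1-1/e$ to $8/9$. They left open whether $8/9$ can be improved. We prove that it cannot: every larger constant requires exponentially many demand and value queries.

The proof starts from the Lagrangian view of budgeted selection, in which a penalized optimum depends only on the concave envelope of the objective. We show that the gap between an objective and its envelope can always be filled by a planted solution that preserves submodularity and is invisible to demand queries.

The same theorem gives the optimal ratios $1/2$ for non-monotone objectives and $1-1/e$ for partition matroids. For submodular welfare maximization with any number of players, it shows that the best ratio attainable with polynomially many demand queries equals the integrality gap of the configuration LP. This lowers the known hardness threshold in the demand model from $17/18$ to $5/6$ for two players, and from $1-1/(2e)\approx0.816$ to about $0.782$ in general.

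**Keywords:** demand queries, submodular functions, Lagrangian relaxation, integrality gap, combinatorial auctions, query complexity

## 1 Introduction

A buyer with a fixed budget must choose among items whose values overlap. The items may be diagnostic tests, sensors or suppliers. A standard approach replaces the budget by prices, solves the penalized problem, and adjusts the prices until the answer is affordable.

Bingham (2026) analyzes this approach for feature acquisition. That analysis separates the error made in solving the penalized problem from the *randomization gap*, which arises because the Lagrangian dual describes a budget that holds only in expectation. The second loss remains even when penalized problems can be solved exactly.

We ask whether a better algorithm can avoid it. The algorithm may set a different price for every item, force or forbid items, and adapt its prices to earlier answers. This is the demand-oracle model of combinatorial auctions. We prove that for submodular objectives this freedom does not help in the worst case.

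**Contributions.**

1. **A hiding theorem** (Theorem 9, the main result). Take a submodular function and a lottery over its sets, and split each item into many copies. A random set with the marginals of the lottery can be given almost the expected value of the lottery. The function remains submodular, and any fixed demand query notices the change with exponentially small probability.

2. **Optimal ratios under a budget** (Theorem 12). Under a cardinality constraint the optimal ratio is $8/9$ for monotone submodular functions and $1/2$ for non-negative ones. Under a partition matroid it is $1-1/e$ for monotone functions, so demand queries give no worst-case advantage over value queries there.

3. **A characterization of submodular welfare** (Theorem 14). For every number $r\ge2$ of players, the optimal ratio equals the integrality gap $\gamma_r$ of the configuration LP.

| Problem | Known algorithm | Earlier constant hardness with demand queries | Threshold proved here |
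|---|---|---|---|
| Monotone, cardinality | $8/9$ | none known to us | $8/9$ |
| Non-monotone, cardinality | $1/2$ | none known to us | $1/2$ |
| Monotone, partition matroid | $1-1/e$ | $1-1/(2e)$, through welfare | $1-1/e$ |
| Welfare, two players | $13/17$ | $17/18$ | $\gamma_2\le5/6$ |
| Welfare, many players | slightly above $1-1/e$ | $1-1/(2e)$ | $\inf_r\gamma_r\lesssim0.782$ |

**Scope of the guarantees.** The lower bounds are unconditional and apply to randomized algorithms with unlimited computation. They concern demand and value queries, and do not cover arbitrary communication protocols. We identify the welfare threshold with $\gamma_r$ but do not determine the numerical value of $\gamma_r$.

**Paper organization.** Sections 2 and 3 give the background and the model. Section 4 builds the hard functions, Section 5 proves the hiding theorem, and Section 6 derives the thresholds. Sections 7 and 8 discuss what remains open. The appendix contains the derivative estimates and the rounding arguments.

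## 2 Related Work

**Budgeted maximization with demand queries.** With value queries alone, the optimal ratio under a cardinality constraint is $1-1/e$ (Nemhauser and Wolsey, 1978). Calinescu et al. (2011) attain this ratio for every matroid. Badanidiyuru et al. (2012) use demand queries to solve the expected-cost relaxation and round its solution. They obtain $8/9$ for monotone submodular functions, and $1/2$ for subadditive functions, monotone or not. They prove the subadditive ratio optimal by an exponential query lower bound. The gap of the relaxation limits algorithms that are analyzed against it, but does not by itself give such a lower bound for submodular functions.

**Submodular welfare.** The configuration LP can be solved with demand queries (Nisan and Segal, 2006; Blumrosen and Nisan, 2009). Dobzinski and Schapira (2006) round it with ratio $1-1/e$. Feige and Vondrák (2010) improve this by a small constant and obtain $13/17$ for two players. They also give instances with gaps $5/6$ and about $0.782$. Feige et al. (2016) show by a minimax argument that oblivious rounding attains the integrality gap. The strongest earlier hardness results known to us are those of Dobzinski and Vondrák (2013), listed in the table. These hold in the more general communication model.

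**Hiding solutions from oracles.** Splitting items into copies and hiding a random partition is the basis of the value-query lower bounds of Mirrokni et al. (2008) and Vondrák (2013). We borrow Vondrák's smoothing device, a slowly varying cutoff combined with a small concave correction. A demand oracle optimizes over all sets, so it is not enough to show that any fixed set is uncorrelated with the partition. Our planted function and the certificate of Lemma 8 address this difficulty. Demand-query lower bounds for submodular functions are also known in contract design (Dütting et al., 2025). Turning an integrality gap of unknown value into matching hardness follows the pattern of Raghavendra (2008), in a different model.

**Lagrangian certificates.** Our starting point is the treatment in Bingham (2026), where the penalized optimum certifies the hard-budget optimum and the randomization gap is read from a concave envelope. The underlying duality is classical. Penalized greedy answers all demand queries exactly when the function is gross substitutes (see Paes Leme, 2017). Just outside that class, simulating a demand oracle can take exponentially many value queries (Roughgarden et al., 2017).

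## 3 Problem Formulation

A *valuation* on a set $N$ of $m$ items is a function $g:2^N\to\mathbb R_{\ge0}$ with $g(\emptyset)=0$. It is *submodular* if $g(T\cup\{e\})-g(T)$ is non-increasing in $T\subseteq N\setminus\{e\}$. Monotonicity is assumed only where stated.

**Definition 1 (Queries).** A *value query* $T$ returns $g(T)$. A *demand query* $p\in\mathbb R^N$ returns a set attaining

$$L_g(p)=\max_{T\subseteq N}\,[g(T)-p(T)],\qquad p(T)=\sum_{e\in T}p_e,$$

together with its value. Ties are broken by a fixed order on $2^N$.

Allowing negative prices only strengthens the lower bounds. An algorithm has *ratio* $\alpha$ if it always returns a feasible solution whose expected value is at least $\alpha$ times the optimum. Algorithmic statements assume rational values of polynomial bit length. The hard instances below satisfy this assumption.

**Definition 2 (Hard and expected budgets).** For a cardinality bound $k$, let

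$$V^{\rm hard}=\max_{|T|\le k}g(T),\qquad V^{\rm exp}=\max_{\nu:\ \mathbb E_\nu|T|\le k}\mathbb E_{T\sim\nu}\,g(T).$$

Linear programming duality gives

$$V^{\rm hard}\le V^{\rm exp}=\min_{\lambda\ge0}\,[L_g(\lambda\mathbf 1)+\lambda k].\tag{1}$$

**Definition 3 (Welfare and the configuration LP).** Given monotone submodular valuations $g_1,\dots,g_r$, let $\mathrm{OPT}$ be the maximum of $\sum_i g_i(T_i)$ over disjoint sets $T_1,\dots,T_r$. Let $\mathrm{LP}$ be the maximum of $\sum_i\mathbb E_{T\sim\mu_i}g_i(T)$ over distributions satisfying

$$\sum_i\Pr_{T\sim\mu_i}[e\in T]\le1\qquad\text{for every item }e.$$

The *integrality gap* $\gamma_r$ is the infimum of $\mathrm{OPT}/\mathrm{LP}$ over $r$-player instances with $\mathrm{LP}>0$. Each query is addressed to one player.

We use one concentration bound (Hoeffding, 1963). If $X$ is the sum of $\ell$ numbers sampled without replacement from a population in $[0,b]$, then

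$$\Pr[|X-\mathbb EX|>a]\le2\exp\!\left(-\frac{2a^2}{\ell b^2}\right).\tag{2}$$

## 4 The Planting Construction

Every lottery $\nu$ satisfies $\mathbb E_\nu[g(T)-p(T)]\le L_g(p)$. A set is therefore never demanded if some lottery has the same expected price and a larger expected value. We design the planted function so that, up to a small price error, every set correlated with the planted solution is dominated in this way.

**Definition 4 (Template).** A *template* $(f,\mu,w)$ consists of

- a submodular valuation $f:2^{[d]}\to[0,1]$ with rational values;
- a rational distribution $\mu$ on subsets of $[d]$ whose marginals $x_j=\Pr_{S\sim\mu}[j\in S]$ lie in $(0,1)$;
- positive integers $w_1,\dots,w_d$.

Put $\xi=\min_j\min(x_j,1-x_j)$. Let $F(z)$ be the expected value of $f$ on a set containing each $j$ independently with probability $z_j$. All second partial derivatives of $F$ are non-positive on $[0,1]^d$. If $f$ is monotone, all first partial derivatives are non-negative there.

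**Items.** Call $n$ *admissible* if every $x_jw_jn$ is an integer. The ground set $N$ is a disjoint union of classes $N_j$ of sizes $n_j=w_jn$. Write $z_j(T)=|T\cap N_j|/n_j$, and let

$$\mathcal P=\{P\subseteq N: z(P)=x\}.$$

**The null function.** Fix a rational $\varepsilon\in(0,1)$. With $\bar z=\frac1d\sum_jz_j$, define

$$h(z)=F(z)+\tfrac{\varepsilon}{2}\,\bar z\,(3-\bar z),\qquad g_0(T)=h(z(T)).$$

On $[0,1]^d$ we have

$$F+\varepsilon\bar z\le h\le F+\varepsilon,\qquad \partial_j\partial_l h\le-\varepsilon/d^2\quad\text{for all }j,l.\tag{3}$$

If $f$ is monotone, then also $\partial_jh\ge\varepsilon/(2d)$.

**Coordinates relative to a planted set.** For $P\in\mathcal P$ put $P_j=P\cap N_j$. Describe a set $T$ by $u_P(T)=(\theta,\eta)\in[0,1]^{2d}$, where

$$\theta_j=\frac{|T\cap P_j|}{|P_j|},\qquad\eta_j=\frac{|T\cap(N_j\setminus P_j)|}{|N_j\setminus P_j|}.$$

For any $u=(\theta,\eta)$ in the cube, define

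$$z_j=x_j\theta_j+(1-x_j)\eta_j,\qquad\delta=\theta-\eta,\qquad s=\|\delta\|_2^2.$$

At $u=u_P(T)$ this $z$ equals $z(T)$. We call $s$ the *imbalance*.

For $S\subseteq[d]$, let $y^S_j=\theta_j$ if $j\in S$ and $y^S_j=\eta_j$ otherwise. Set

$$G_0(u)=h(z),\qquad G_1(u)=\mathbb E_{S\sim\mu}\,h(y^S),\qquad D=G_1-G_0.$$

Thus $G_0$ is the null value of a set, and $G_1$ is the null value of a lottery associated with it. Below, $\partial_a$ and $\partial_b$ denote derivatives in coordinates of $u$.

**Lemma 5 (Second-order contact).** There is an integer $C\ge2$, depending only on the template and $\varepsilon$, such that on $[0,1]^{2d}$

$$|D|\le(C-2)\,s,\qquad|\partial_aD|\le(C-2)\sqrt s.$$

*Proof.* We have $y^S_j=z_j+(\mathbf 1[j\in S]-x_j)\delta_j$, and the coefficient of $\delta_j$ has mean zero. Hence $D$, as a polynomial in $(z,\delta)$, has no term of degree $0$ or $1$ in $\delta$. Each $\partial_a$ is a fixed linear combination of one $\partial_{z_j}$ and one $\partial_{\delta_j}$. So every term of $\partial_aD$ has degree at least $1$ in $\delta$. All variables are bounded, which gives both estimates. ∎

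**The cutoff.** Set

$$\beta=\frac{\varepsilon^2\xi^2}{11\,C\,d^2},\qquad M=\lceil24/\beta\rceil,\qquad\rho=2^{-M}.$$

Let $\chi(t)$ equal $0$ for $t\le0$, equal $10t^3-15t^4+6t^5$ on $[0,1]$, and equal $1$ for $t\ge1$. It is twice continuously differentiable, with $0\le\chi'\le2$ and $|\chi''|\le6$. Define

$$\varphi(s)=\frac{1-\varepsilon}{M}\sum_{i=1}^M\chi(2^is-1).$$

The $i$-th summand varies only where $1<2^is<2$, and these intervals are disjoint. Therefore $\varphi=0$ on $[0,\rho]$, $\varphi=1-\varepsilon$ on $[1,\infty)$, and

$$0\le\varphi\le1-\varepsilon,\qquad|s\varphi'(s)|\le\beta,\qquad|s^2\varphi''(s)|\le\beta.\tag{4}$$

**The planted function.** Finally, define

$$G=(1-\varphi(s))\,G_0+\varphi(s)\,(G_1-\beta s),\qquad g_P(T)=G(u_P(T)).\tag{5}$$

The term $-\beta s$ keeps the planted value strictly below the value of the corresponding lottery. The functions $h$ and $G$ do not depend on $n$. They are piecewise polynomial with rational coefficients, so the values of $g_0$ and $g_P$ have $O(\log n)$ bits.

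## 5 Theoretical Analysis

We first check that $g_P$ is a submodular valuation. We then show that, at typical prices, each set costs almost as much as its associated lottery. This gives a certificate that no set modified by the planting is demanded, and the hiding theorem follows.

### 5.1 Planting Preserves Submodularity

**Lemma 6.** The functions $g_0$ and $g_P$ are submodular valuations with values in $[0,2]$. They are monotone if $f$ is. Moreover,

$$g_P(P)\ge\mathbb E_\mu f-2\varepsilon.$$

*Proof.* The statements about $g_0$ follow from (3) and the sentence after it. For $g_P$, Appendix A.1 shows that

$$\partial_aG=(1-\varphi)\partial_aG_0+\varphi\,\partial_aG_1+E_a,\qquad|E_a|\le3C\beta\sqrt d,\tag{6}$$

$$\partial_a\partial_bG=(1-\varphi)\partial_a\partial_bG_0+\varphi\,\partial_a\partial_bG_1+E_{ab},\qquad|E_{ab}|\le11C\beta.\tag{7}$$

Each coordinate of $u$ enters exactly one $z_j$, with coefficient at least $\xi$. Thus (3) gives $\partial_a\partial_bG_0\le-\varepsilon\xi^2/d^2$. Each $y^S$ is a coordinate projection of $u$, so $\partial_a\partial_bG_1\le0$. Since $1-\varphi\ge\varepsilon$,

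$$\partial_a\partial_bG\le-\varepsilon^2\xi^2/d^2+11C\beta=0$$

for all $a,b$, including $a=b$. Adding an item increases one coordinate of $u_P(T)$ by a fixed amount. Its marginal value is therefore non-increasing in $T$.

If $f$ is monotone, the same reasoning gives

$$\partial_aG\ge\varepsilon^2\xi/(2d)-3C\beta\sqrt d\ge0.$$

For non-negativity, note that $s\le\sum_j\max(\theta_j,\eta_j)\le d\bar z/\xi$. Hence

$$G\ge\varepsilon G_0-\beta s\ge(\varepsilon^2-\beta d/\xi)\,\bar z\ge0.$$

Also $G(0)=0$ and $G\le\max h\le2$.

At $T=P$ we have $\theta=\mathbf 1$ and $\eta=0$. So $s=d$, $\varphi=1-\varepsilon$, and $y^S$ is the indicator vector of $S$. Thus

$$g_P(P)\ge(1-\varepsilon)\mathbb E_\mu f-\beta d\ge\mathbb E_\mu f-2\varepsilon.\qquad∎$$

### 5.2 The Lagrangian Certificate

Let $\Lambda>0$ be a constant bounding all $|\partial_jh|$ and all $|\partial_aG|/\xi$ on their cubes. Every marginal value of $g_0$ or $g_P$ then lies in $[-\Lambda/n,\Lambda/n]$.

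An item priced above $\Lambda/n$ belongs to no demanded set. An item priced below $-\Lambda/n$ belongs to every demanded set. Clipping all prices to $[-2\Lambda/n,2\Lambda/n]$ therefore leaves the family of maximizers unchanged, for $g_0$ and for every $g_P$. In this subsection we fix a clipped price vector $p$ and write $L_0=L_{g_0}(p)$.

For $t\in[0,1]$, let $c_j(t)$ be the price of the $tn_j$ cheapest items of $N_j$, taking the last one fractionally. If $\lambda$ is the $\max(1,\lceil tn_j\rceil)$-th smallest price in $N_j$, then

$$c_j(t)=\lambda tn_j-\sum_{e\in N_j}(\lambda-p_e)^+.\tag{8}$$

Put $\zeta=\beta\rho/(4d)$. Call $P$ *typical for $p$* if, for every $j$ and every $\lambda\in\{p_e:e\in N_j\}$,

$$\Big|\sum_{e\in P_j}(\lambda-p_e)^+-x_j\sum_{e\in N_j}(\lambda-p_e)^+\Big|\le\zeta.\tag{9}$$

**Lemma 7 (Price comparison).** Let $W=\max_jw_j$. A uniform $P\in\mathcal P$ is typical for $p$ with probability at least $1-2m\exp(-\zeta^2n/(8W\Lambda^2))$. If $P$ is typical, then every $T\subseteq N$, with $y^S$ computed from $u_P(T)$, satisfies

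$$p(T)\ge\mathbb E_{S\sim\mu}\sum_jc_j(y^S_j)-\frac{\beta\rho}{2}.$$

*Proof.* There are at most $m$ conditions in (9). Each concerns a sample of at most $Wn$ numbers in $[0,4\Lambda/n]$. The probability bound follows from (2) and a union bound.

Now let $P$ be typical, and choose $\lambda$ as in (8) for $t=\theta_j$. Then

$$p(T\cap P_j)\ge\lambda|T\cap P_j|-\sum_{e\in P_j}(\lambda-p_e)^+\ge x_jc_j(\theta_j)-\zeta.$$

Inequality (9) also holds with $N_j\setminus P_j$ and $1-x_j$ in place of $P_j$ and $x_j$. Hence

$$p\big(T\cap(N_j\setminus P_j)\big)\ge(1-x_j)c_j(\eta_j)-\zeta.$$

Finally, $\mathbb E_S\,c_j(y^S_j)=x_jc_j(\theta_j)+(1-x_j)c_j(\eta_j)$. Summing over $j$ loses $2d\zeta=\beta\rho/2$. ∎

**Lemma 8 (Certificate).** Suppose $n>6d\Lambda/(\beta\rho)$ and $P$ is typical for $p$. Then every set $T$ with $\varphi(s)>0$ satisfies

$$g_P(T)-p(T)<L_0.$$

*Proof.* Given $y\in[0,1]^d$, form a set from the $\lfloor y_jn_j\rfloor$ cheapest items of each class. Its null value is at least $h(y)-d\Lambda/n$. Its price is at most $\sum_jc_j(y_j)+2d\Lambda/n$. Therefore

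$$h(y)-\sum_jc_j(y_j)\le L_0+\frac{3d\Lambda}{n}<L_0+\frac{\beta\rho}{2}.$$

Apply this to $y=y^S$, average over $S\sim\mu$, and use Lemma 7. At $u=u_P(T)$ we obtain

$$G_1(u)-p(T)<L_0+\beta\rho.$$

Since $\varphi(s)>0$, we have $s>\rho$. Thus $G_1(u)-\beta s-p(T)<L_0$. Also

$$G_0(u)-p(T)=g_0(T)-p(T)\le L_0.$$

By (5), $g_P(T)-p(T)$ is a convex combination of these two quantities, with positive weight on the one that is strictly below $L_0$. ∎

### 5.3 The Hiding Theorem

**Theorem 9 (Hiding a lottery).** For every template and rational $\varepsilon\in(0,1)$, there is $c>0$ such that the following holds for all sufficiently large admissible $n$. The functions $g_0$ and $g_P$ are submodular valuations, monotone if $f$ is, and:

(a) $g_0(T)\le F(z(T))+\varepsilon$ for all $T$;

(b) $g_P(P)\ge\mathbb E_\mu f-2\varepsilon$ for all $P\in\mathcal P$;

(c) for each fixed value or demand query, $g_P$ and $g_0$ give the same answer with probability at least $1-e^{-cn}$ over uniform $P\in\mathcal P$.

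*Proof.* Everything except (c) is contained in (3) and Lemma 6.

Consider a value query $T$. The number $\theta_j$ is the mean of a sample of size at least $\xi n$ from a zero-one population with mean $z_j(T)$. Also $\delta_j=(\theta_j-z_j(T))/(1-x_j)$. If $s>\rho$, then some $j$ has $|\theta_j-z_j(T)|>\xi\sqrt{\rho/d}$. By (2),

$$\Pr[s>\rho]\le2d\exp(-2\xi^3\rho n/d).\tag{10}$$

When $s\le\rho$, we have $\varphi(s)=0$ and $g_P(T)=g_0(T)$.

Now consider a demand query, with prices clipped as in Section 5.2. Let $T_0$ be the set returned by $g_0$. It does not depend on $P$. By (10) and Lemma 7, with probability $1-e^{-\Omega(n)}$ the set $T_0$ has imbalance at most $\rho$ and $P$ is typical.

Suppose both events occur. Sets with $\varphi(s)=0$, including $T_0$, have the same value under $g_P$ and $g_0$. By Lemma 8, every other set has penalized value strictly below $L_0$ under $g_P$. The maximizers for $g_P$ therefore form a subfamily of the maximizers for $g_0$, and this subfamily contains $T_0$. The fixed tie-breaking order selects $T_0$ again, and its reported value is unchanged. ∎

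### 5.4 From Single Queries to Algorithms

The next statement covers one objective ($r=1$) as well as several players.

**Corollary 10.** Fix $\varepsilon$ and $r$ templates $(f_i,\mu_i,w)$ with the same $d$ and $w$, and with extensions $F_i$. There is $c'>0$ such that the following holds for all large $n$ admissible for every template.

Let $\mathcal F$ be a family of feasible $r$-tuples of subsets of $N$. Suppose there is a random tuple $(P_1,\dots,P_r)\in\mathcal F$ in which each $P_i$ is uniform on its family $\mathcal P_i$. Suppose also that

$$\sum_iF_i(z(T_i))\le a\quad\text{on }\mathcal F,\qquad\sum_i\mathbb E_{\mu_i}f_i\ge b>2r\varepsilon.$$

Then any algorithm that maximizes the sum of the $r$ valuations over $\mathcal F$ with at most $e^{c'm}$ queries has ratio at most

$$\frac{a+2r\varepsilon}{b-2r\varepsilon}$$

on one of the planted instances.

*Proof.* Let $c$ be the smallest of the constants from Theorem 9. Since $m=n\sum_jw_j$, we can choose $c'$ so that $Q=e^{c'm}=e^{cn/2}$.

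Fix the algorithm's random choices and run it on the null instance. This determines at most $Q$ queries and an output $(T_1,\dots,T_r)$. Append the $r$ value queries for the output sets.

By Theorem 9(c), with probability at least $1-(Q+r)e^{-cn}$ all these queries receive the same answers on the random planted instance. The union bound needs no independence among the $P_i$. On this event, induction over the queries shows that the two executions coincide. By part (a), the output then has value at most $a+r\varepsilon$. In all cases its value is at most $2r$.

Now average over the algorithm's random choices. For large $n$, the expected output value is at most $a+2r\varepsilon$. This bound therefore holds for some fixed planted instance. By part (b), that instance has optimum at least $b-2r\varepsilon$. ∎

**Remark 11 (Estimation is equally hard).** The proof shows that the transcripts on the null and random planted instances are exponentially close in total variation. The lower bounds below therefore also apply to estimating the optimal value.

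## 6 Optimal Approximation Ratios

### 6.1 Cardinality and Matroid Constraints

**Theorem 12.** For every $\sigma>0$, a randomized algorithm needs $e^{\Omega_\sigma(m)}$ demand and value queries, for infinitely many $m$, to achieve any of the following:

(i) ratio $8/9+\sigma$ for monotone submodular valuations under a cardinality constraint, even with $k=m/2$;

(ii) ratio $1/2+\sigma$ for non-negative submodular valuations under a cardinality constraint;

(iii) ratio $1-1/e+\sigma$ for monotone submodular valuations under a partition matroid constraint.

*Proof.* In each case we give a template for which every $P\in\mathcal P$ is feasible. We then apply Corollary 10 with $r=1$ and $\varepsilon$ sufficiently small.

(i) Take $d=2$ and $w=(1,3)$, with

$$f(\{1\})=\tfrac12,\qquad f(\{2\})=f(\{1,2\})=1.$$

Let $\mu$ be uniform on the two singletons, so $\mathbb E_\mu f=3/4$. Here $m=4n$, and every planted set has size $k=2n$.

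A feasible set satisfies $z_2\le(2-z_1)/3$. The function $F(z)=z_1/2+z_2-z_1z_2/2$ increases in $z_2$, so

$$F(z)\le\frac23-\frac{z_1(1-z_1)}{6}\le\frac23.$$

The ratio of the two values is $(2/3)/(3/4)=8/9$.

(ii) Let $t=1/q$ for an integer $q\ge2$. Take $d=2$ and $w=(1,q^2)$, with

$$f(\{1\})=t,\qquad f(\{2\})=1,\qquad f(\{1,2\})=0.$$

Let $\mu$ choose $\{1\}$ with probability $1-t$ and $\{2\}$ with probability $t$. Then $\mathbb E_\mu f=2t-t^2$.

Set $k=(1-t)n+tq^2n$, the size of a planted set. Every feasible set has $z_2\le t+t^2$. Hence

$$F(z)=tz_1(1-z_2)+z_2(1-z_1)\le\max(t,z_2)\le t+t^2.$$

The ratio $(1+t)/(2-t)$ tends to $1/2$ as $q$ grows.

(iii) Take $d\ge2$, all $w_j=1$, and $f(S)=\mathbf 1[S\ne\emptyset]$. Let $\mu$ be uniform on singletons, so $\mathbb E_\mu f=1$. The matroid requires $|T\cap N_j|\le n/d$ for every $j$. On feasible sets,

$$F(z)=1-\prod_j(1-z_j)\le1-(1-1/d)^d.$$

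This tends to $1-1/e$ as $d$ grows. ∎

The three constants are optimal. Badanidiyuru et al. (2012) attain the first two with polynomially many queries; their $1/2$-approximation applies because non-negative submodular functions are subadditive. Calinescu et al. (2011) attain the third with value queries. Since a cardinality bound is a knapsack constraint, part (i) also matches the $(8/9-\sigma)$-approximation for knapsacks of Badanidiyuru et al.

**Remark 13 (The dual bound cannot be improved).** Their algorithm shows that the right side of (1) is within a factor $9/8$ of $V^{\rm hard}$ for monotone submodular functions. By Remark 11, no estimate built from subexponentially many penalized optimizations has a better worst-case constant, whatever prices it uses.

### 6.2 Welfare Maximization

**Theorem 14.** Let $r\ge2$ and $\sigma>0$.

(i) Ratio $\gamma_r+\sigma$ for $r$-player submodular welfare requires $e^{\Omega_{r,\sigma}(m)}$ demand and value queries, for infinitely many $m$.

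(ii) Ratio $\gamma_r$ is attainable with $\mathrm{poly}(m,r)$ queries. For fixed $r$ and $\sigma$, ratio $\gamma_r-\sigma$ is attainable in randomized polynomial time.

*Proof.* Part (ii) is proved in Appendix A.2. Its first sentence is the oblivious-rounding argument of Feige et al. (2016).

For (i), choose valuations $f_1,\dots,f_r$ on some ground set $[d]$ with

$$\mathrm{OPT}/\mathrm{LP}<\gamma_r+\sigma/2.$$

Monotone submodular valuations form a rational polyhedral cone, and both optima are continuous. So we may assume that all values are rational and, after a common scaling, lie in $[0,1]$.

By monotonicity, the LP has an optimal solution in which every item constraint is tight. We may take this solution to be rational. Mix it, with weight $\varepsilon$, with the solution giving each player $[d]$ with probability $1/r$ and $\emptyset$ otherwise. The resulting distributions $\mu_i$ have marginals $x_{ij}\in(0,1)$ with $\sum_ix_{ij}=1$. Their total value is at least $(1-\varepsilon)\mathrm{LP}$.

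Use the templates $(f_i,\mu_i,\mathbf 1)$. Independently for each $j$, partition $N_j$ uniformly at random into parts of sizes $x_{1j}n,\dots,x_{rj}n$. Let $P_i$ be the union of the $i$-th parts. Then $(P_1,\dots,P_r)$ is an allocation, and each $P_i$ is uniform on $\mathcal P_i$.

Let $(T_1,\dots,T_r)$ be any allocation of $N$. Give each original item $j$ to player $i$ with probability $z_j(T_i)$, independently over $j$. This is a valid random allocation of $[d]$, with expected welfare $\sum_iF_i(z(T_i))$. That sum is therefore at most $\mathrm{OPT}$.

Apply Corollary 10 with $a=\mathrm{OPT}$ and $b=(1-\varepsilon)\mathrm{LP}$. For small enough $\varepsilon$, the resulting bound is below $\gamma_r+\sigma$. ∎

**Corollary 15.** For two players, every constant ratio above $5/6$ requires exponentially many queries. For an unrestricted number of players, the optimal ratio with polynomially many queries is $\inf_r\gamma_r$.

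*Proof.* The second statement follows from both parts of Theorem 14. For the first, we verify the two-player example of Feige and Vondrák (2010).

Arrange four items in a $2\times2$ grid. Both players value singletons at $3$, diagonals at $5$, and sets of at least three items at $6$. Player 1 values rows at $6$ and columns at $4$. Player 2 values columns at $6$ and rows at $4$.

These functions are monotone. The local submodular inequalities reduce to $3+3\ge6$, $4+5\ge6+3$ and $6+6\ge6+6$, because two distinct pairs sharing an item are of different kinds.

A random row for player 1 and a random column for player 2 give LP value $12$. Every split into two pairs has welfare $10$, and every other split has welfare at most $9$. Thus $\gamma_2\le5/6$. ∎

Feige and Vondrák (2010) also construct many-player instances with $\mathrm{OPT}/\mathrm{LP}$ at most about $0.782$. By Corollary 15, this is now a limit on every algorithm that makes polynomially many demand queries.

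## 7 Discussion

**The role of the envelope.** The planted set is worth more than every feasible set of the null instance. It is nevertheless dominated by a lottery over possibly infeasible sets with almost the same expected price. A demand oracle does not enforce the constraint, so it returns a set at least as good as that lottery. Changing the prices does not help, because prices chosen without knowledge of $P$ have nearly the same distribution on $P_j$ as on $N_j$.

**Limitations.** The constant in the exponent is very small, since $\rho$ is exponentially small in $1/\beta$. We have not shown that the hard functions are coverage functions or mutual information functions, so better ratios may be possible for those classes. When the number of players grows, the rounding that attains $\gamma_r$ uses few queries but is not known to run in polynomial time. The argument also gives no communication lower bound, because a player who knows $g_P$ can announce $P$.

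**Future directions.**

- Determine $\gamma_2$ and $\inf_r\gamma_r$. Any improved gap instance now gives improved query hardness.
- Decide whether general communication protocols can beat $\gamma_r$.
- Find the demand-query threshold for coverage functions under a cardinality constraint.

## 8 Conclusion

The gap between a submodular function and its concave envelope can conceal a feasible solution from exponentially many demand queries. As a result, $8/9$ is the optimal ratio for monotone submodular maximization under a budget in the demand model, and the configuration LP gives the optimal ratio for submodular welfare.

## Appendix A. Proofs

### A.1 Proof of Estimates (6) and (7)

Put $R=D-\beta s$, so that $G=G_0+\varphi(s)R$. We have $|\partial_as|\le2\sqrt s$, $|\partial_a\partial_bs|\le2$ and $s\le d$. Since $\beta\le1$, Lemma 5 gives

$$|R|\le Cs,\qquad|\partial_aR|\le C\sqrt s.$$

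Differentiating once gives (6) with

$$E_a=\varphi'\,(\partial_as)\,R-\beta\varphi\,\partial_as.$$

By (4) and $C\ge2$,

$$|E_a|\le2C\beta\sqrt s+2\beta\sqrt s\le3C\beta\sqrt d.$$

Differentiating twice gives (7) with

$$E_{ab}=\varphi''(\partial_as)(\partial_bs)R+\varphi'(\partial_a\partial_bs)R+\varphi'(\partial_as)\partial_bR+\varphi'(\partial_bs)\partial_aR-\beta\varphi\,\partial_a\partial_bs.$$

The five terms are bounded in absolute value by $4C\beta$, $2C\beta$, $2C\beta$, $2C\beta$ and $2\beta$. Their sum is at most $11C\beta$. ∎

### A.2 Proof of Theorem 14(ii)

We use the following result: an optimal solution $(\mu_1,\dots,\mu_r)$ of the configuration LP, with polynomial support, can be found in polynomial time using demand queries (Blumrosen and Nisan, 2009).

**Attaining $\gamma_r$.** Let $K$ be the compact convex set of monotone submodular profiles $v=(v_1,\dots,v_r)$ on $N$ with $\sum_iv_i(N)=1$. For an allocation $A$, define

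$$\Phi(A,v)=\sum_iv_i(A_i)-\gamma_r\sum_i\mathbb E_{T\sim\mu_i}v_i(T).$$

This is linear in $v$. The solution $(\mu_i)$ is LP-feasible for every profile, so the definition of $\gamma_r$ gives $\max_A\Phi(A,v)\ge0$ for every $v\in K$.

By the minimax theorem, a single distribution over allocations satisfies $\mathbb E\,\Phi(A,v)\ge0$ for all $v\in K$. By scaling, it does so for every monotone submodular profile. This distribution depends only on $(\mu_i)$. Sampling from it needs no further queries and gives expected welfare at least $\gamma_r\mathrm{LP}$.

**Polynomial time for fixed $r$.** Let $\tau=\min(\sigma,1)/2$ and $t=\lceil4/\tau^3\rceil$. Draw $t$ independent sets from each $\mu_i$. The *load* of an item is the number of sampled sets containing it, divided by $t$. Remove from all samples every item of load greater than $1+\tau$.

Condition on one sample $S$, drawn for player $i$, and fix $e\in S$. The other samples give $e$ a load with mean at most $1$ and variance at most $1/t$. For $e$ to be removed, that load must exceed $1+\tau-1/t\ge1+\tau/2$. By Chebyshev's inequality this has probability at most $4/(t\tau^2)\le\tau$.

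Order the items of $S$, and let $a_e\ge0$ be their successive marginal values under $g_i$. They sum to $g_i(S)$. Submodularity gives $g_i(S')\ge\sum_{e\in S'}a_e$ for every $S'\subseteq S$. The trimmed sample therefore has conditional expected value at least $(1-\tau)g_i(S)$.

Give each trimmed sample weight $1/(t(1+\tau))$, and put each player's remaining weight on $\emptyset$. This is a feasible LP solution with expected value at least $(1-2\tau)\mathrm{LP}$.

Merge items that belong to exactly the same trimmed samples. This produces at most $2^{rt}$ bundles. The valuations induced on the bundles are monotone and submodular, and the new LP solution uses only unions of bundles. Hence the best allocation of bundles has welfare at least $\gamma_r$ times the value of that solution. Exhaustive search finds it with a number of value queries depending only on $r$ and $\sigma$. Its expected welfare is at least

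$$\gamma_r(1-2\tau)\mathrm{LP}\ge(\gamma_r-\sigma)\mathrm{OPT}.\qquad∎$$
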